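# The Multiplicative Fragment of Abelian Modal Logic over Horn Classes of Serial Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaconescu, Metcalfe, and Schnüriger axiomatized the modal-multiplicative fragment of real-valued modal logic over all serial frames. Here it is determined exactly for which universal Horn classes of serial frames their theorem can be extended. These classes fall into three types. For two of the types, adding finitely many explicit axiom schemata to their system gives a complete axiomatization; validity is EXPTIME-complete for the first type and decidable in polynomial time for the second. For the third type, which includes the serial transitive frames and the preorders, validity is $\Pi^0_1$-complete, and no recursive axiomatization exists. In particular, the known EXPTIME upper bound for the fragment over all frames is optimal.

## 1. Introduction

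In a real-valued modal logic, a formula denotes a function from the worlds of a Kripke frame to the real numbers, and $\Box$ takes infima over accessible worlds. Examples are Łukasiewicz modal logic [4] and the Abelian modal logic $\mathrm{K(A)}$ of Diaconescu, Metcalfe, and Schnüriger [2]. Completeness theorems for such logics often involve an infinitary rule, or hold only up to an arbitrarily small error [3, 4, 6].

An exception is the main theorem of [2] (Theorem 4.12). It concerns the *modal-multiplicative fragment* of $\mathrm{K(A)}$, whose only connectives are subtraction and $\Box$. It states that a finitary axiom system $\mathrm{K(A_m)}$ and a sequent calculus $\mathrm{GK(A_m)}$ derive exactly the formulas valid in all frames, or equivalently in all serial frames. The same paper announces an extension to reflexive frames, and Metcalfe and Tuyt [10] later treated the $\mathrm{S5}$ case by means of a Herbrand theorem. Two problems about the fragment are posed in [2, Section 5]: to find a general method for other classes of frames, and to decide whether the EXPTIME upper bound for validity is optimal.

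We solve the first problem for all classes of serial frames defined by universal Horn sentences, with equality allowed, and answer the second in the affirmative. The logic of a Horn class is determined by conditions on paths, each with a corresponding modal axiom. A set of such conditions is *local*, *collapsing*, or *quasi-transitive*, as can be read off from its form. Our main result, Theorem 4.8, is summarized in the following table.

| Type | Examples (all frames serial) | Axiomatization | Validity |
|---|---|---|---|
| local | all, reflexive, symmetric | $\mathrm{K(A_m)}$ and finitely many path axioms | EXPTIME-complete |
| collapsing | Euclidean, functional, equivalence relations | $\mathrm{K(A_m)}$ and finitely many path axioms | in P |
| quasi-transitive | transitive, preorders | no recursive one | $\Pi^0_1$-complete |

The completeness theorem of [2] is the case of the empty set of conditions. Our proof, in Section 3, uses a canonical model whose worlds are linear functionals with values in a non-archimedean field, and returns to the reals through a finite linear program. Canonical models for real-valued modal logics have been considered in [1, 3, 6]. In particular, positive linear functionals occur as worlds in [3], and our accessibility relation has the form used in [6]. Closing a tree under Horn conditions, and classifying the conditions by the shape of the result, are ideas from the complexity theory of classical modal logics [5, 12].

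The lower bounds are proved in Section 4. The closest earlier results are those of Vidal. She showed that Łukasiewicz modal logic has an undecidable consequence relation over transitive frames, that validity over these frames is undecidable when the operator $\Delta$ is added [17], and that global consequence over all frames is not recursively axiomatizable [18]. Like her, we use Post's correspondence problem. However, we have no premises, constants, or lattice connectives with which to impose constraints. We therefore express by a single formula that a linear objective is bounded by the amount by which the constraints are violated.

## 2. Horn Classes and Their Logics

In this section we recall the semantics and the axiom system, reduce Horn classes to path conditions, and establish the structural facts needed later.

### 2.1. Kripke Semantics

Let $\mathrm{Fm}$ be the set of formulas built from a countably infinite set $\mathrm{Var}$ of variables using $\to$ and $\Box$. We use additive notation:
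$$\psi-\varphi:=\varphi\to\psi,\quad 0:=p_0-p_0,\quad -\varphi:=0-\varphi,\quad \varphi+\psi:=\psi-(-\varphi),\quad \Diamond\varphi:=-\Box(-\varphi).$$
Integer multiples of formulas abbreviate repeated sums.

Throughout, a *frame* $\langle W,R\rangle$ is non-empty and **serial**. For the class of all frames this does not affect validity [2, Lemma 2.1]. We write $R^k[w]$ for the set of worlds reachable from $w$ in exactly $k$ steps. A *model* on a frame is given by a bounded map $V\colon\mathrm{Var}\times W\to\mathbb R$, extended by
$$V(\varphi\to\psi,w)=V(\psi,w)-V(\varphi,w),\qquad V(\Box\varphi,w)=\inf\{V(\varphi,v):Rwv\}.$$
A formula *fails* at a world if its value there is negative, and is *valid* on a frame if it never fails in a model on that frame. The set of formulas valid on all frames of a class $\mathcal C$ is denoted by $\mathrm{Log}(\mathcal C)$.

**Lemma 2.1.** *If $\varphi$ fails in a model, then it fails in a model on the same frame whose valuation has a finite range contained in $\mathbb Z$. In such a model all infima are attained.*

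*Proof.* Changing the valuation by at most $\delta$ changes the value of $\varphi$ by at most $\delta$ times the length of $\varphi$. So we may round the valuation to multiples of $1/k$, for large $k$, and then multiply it by $k$. Every formula now takes finitely many values. ∎

The system $\mathrm{K(A_m)}$ of [2] has the propositional axioms
$$(\varphi\to\psi)\to((\psi\to\chi)\to(\varphi\to\chi)),\qquad \varphi\to\varphi,$$
$$(\varphi\to(\psi\to\chi))\to(\psi\to(\varphi\to\chi)),\qquad ((\varphi\to\psi)\to\psi)\to\varphi,$$
and the modal axioms
$$(\mathrm K)\ \ \Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi),\qquad (\mathrm D_n)\ \ \Box(n\varphi)\to n\Box\varphi\quad(n\ge2).$$
Its rules are modus ponens, necessitation, and $(\mathrm{con}_n)$: from $n\varphi$ infer $\varphi$ $(n\ge2)$. The propositional part is multiplicative Abelian logic. It derives every formula that equals $0$ as a formal integer combination of variables and boxed formulas (see [9, 11]).

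### 2.2. Path Conditions

A world is *$j$-deep* if it lies in $R^j[x]$ for some $x$. The $j$-deep worlds are closed under successors and include the $(j+1)$-deep worlds. For $j,k,m\ge0$ we define two *path conditions* and their axiom schemata.

| Condition | For all $j$-deep $y$, all $u\in R^k[y]$, and all $v\in R^m[y]$ | Axiom |
|---|---|---|
| $\mathsf{edge}(j,k,m)$ | $Ruv$ | $\Box^j(\Diamond^k\Box\varphi\to\Box^m\varphi)$ |
| $\mathsf{eq}(j,k,m)$ | $u=v$ | $\Box^j(\Diamond^k\varphi\to\Box^m\varphi)$ |

For $j=0$ these are among the classical axioms of Lemmon and Scott [8]. The conditions $\mathsf{edge}(j,0,1)$ and $\mathsf{eq}(j,0,0)$ hold in every frame and are excluded from now on.

Given a set $\Gamma$ of path conditions, let $\mathrm{Fr}(\Gamma)$ be the class of frames satisfying $\Gamma$, and let $\mathrm L(\Gamma)=\mathrm{Log}(\mathrm{Fr}(\Gamma))$. We write $\vdash_\Gamma\varphi$ if $\varphi$ is derivable in $\mathrm{K(A_m)}$ extended with the axioms for $\Gamma$.

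This system is sound for $\mathrm{Fr}(\Gamma)$. The axioms and rules of $\mathrm{K(A_m)}$ are sound in each model. Moreover, $\mathsf{edge}(j,k,m)$ gives $V(\Box\varphi,u)\le V(\varphi,v)$ for all $u,v$ as in the table, and its axiom follows by taking the supremum over $u$ and the infimum over $v$. The case of $\mathsf{eq}$ is similar.

A *Horn class* is a non-empty class consisting of all frames that satisfy some set of universal Horn sentences in $R$ and $=$. Such a class is closed under non-empty direct products and serial induced subframes. Each $\mathrm{Fr}(\Gamma)$ is a Horn class, and these classes already give all the logics.

**Lemma 2.2.** *Let $\mathcal C$ be a Horn class and $\Gamma$ the set of path conditions true throughout $\mathcal C$. Then $\mathrm{Log}(\mathcal C)=\mathrm L(\Gamma)$.*

*Proof.* Clearly $\mathcal C\subseteq\mathrm{Fr}(\Gamma)$. Suppose that $\varphi$ fails at $w$ in a model on $\mathfrak F\in\mathrm{Fr}(\Gamma)$. Let $T$ be the tree of finite paths from $w$, and $e\colon T\to\mathfrak F$ the endpoint map.

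Consider $u,v\in T$, lying $k$ and $m$ steps below their last common ancestor, which has depth $j$. If $\mathsf{edge}(j,k,m)$ fails in a member of $\mathcal C$, choose a homomorphism from $T$ to that member sending $(u,v)$ to a non-edge. It is obtained by mapping the three paths onto a counterexample and extending by seriality. Likewise, if $\mathsf{eq}(j,k,m)$ fails in a member of $\mathcal C$, choose a homomorphism to that member separating $u$ and $v$.

Let $\pi$ be the product of all the chosen maps and one further homomorphism from $T$ to a member of $\mathcal C$. The subframe $\mathfrak U$ induced on the image of $\pi$ is serial, so $\mathfrak U\in\mathcal C$. By construction, $\pi(u)=\pi(v)$ implies $e(u)=e(v)$, and an edge from $\pi(u)$ to $\pi(v)$ implies an edge from $e(u)$ to $e(v)$. Hence $e=e'\circ\pi$ for a homomorphism $e'\colon\mathfrak U\to\mathfrak F$. Like $e$, the map $e'$ sends the successors of a point onto the successors of its image. Pulling back the valuation along $e'$ therefore refutes $\varphi$ on $\mathfrak U$. ∎

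### 2.3. Three Types of Conditions

We call a set $\Gamma$ of path conditions

- *local* if each member has the form $\mathsf{edge}(j,0,0)$ or $\mathsf{edge}(j,1,0)$;
- *quasi-transitive* if each member has the form $\mathsf{edge}(j,0,m)$, and $m\ge2$ for some member;
- *collapsing* otherwise.

We also call $\Gamma$ *balanced* if each member has the form $\mathsf{edge}(j,k,k+1)$ or $\mathsf{eq}(j,k,k)$.

**Example 2.3.** Reflexivity is $\mathsf{edge}(0,0,0)$ and symmetry is $\mathsf{edge}(0,1,0)$, so any combination of them is local. Transitivity is $\mathsf{edge}(0,0,2)$. It is quasi-transitive, with or without reflexivity, and becomes collapsing when symmetry is added. Any set containing the Euclidean condition $\mathsf{edge}(0,1,1)$ or functionality $\mathsf{eq}(0,1,1)$ is collapsing.

**Lemma 2.4.** *Let $\Gamma$ be collapsing. There is an $N$ such that all frames in $\mathrm{Fr}(\Gamma)$ satisfy*
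$$R[u]=R^{k+1}[y]\quad\text{whenever $y$ is $N$-deep, $k\ge0$, and }u\in R^k[y].\tag{1}$$
*If $\Gamma$ is not balanced, there are also $I,g\ge1$ such that they satisfy $R^I=R^{I+g}$. These properties follow from a collapsing subset of $\Gamma$ with at most three members.*

*Proof.* We first obtain $\mathsf{edge}(N,1,2)$ for some $N$. That is, for sufficiently deep $y$, and for $u\in R[y]$ and $v\in R^2[y]$, we show $Ruv$.

By passing to the subframe of $i$-deep worlds for a fixed $i$, we may assume that the conditions we use have first index $0$. Also, $\mathsf{edge}(0,k,m)$ implies $\mathsf{edge}(i,k-i,m-i)$ for $i\le\min(k,m)$. Since $\Gamma$ is collapsing, we may therefore assume one of the following.

(a) $\mathsf{eq}(0,k,m)$ holds, where without loss of generality $k\ge1$. Then every $R^k[x]$ is a singleton. So a $(k-1)$-deep world $y$ has only one successor, and $Ruv$ follows.

(b) $\mathsf{edge}(0,1,m)$ holds with $m\ge2$. For $(m-1)$-deep $y$, choose a $1$-deep $z$ with $y\in R^{m-2}[z]$. Then $Rzu$ by $\mathsf{edge}(1,0,m-1)$. Since $v\in R^m[z]$, we get $Ruv$.

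(c) $\mathsf{edge}(0,1,1)$ holds. Choose $y'$ with $Ryy'$ and $Ry'v$. Then $Ry'u$, and hence $Ruv$.

(d) $\mathsf{edge}(0,2,1)$ holds. We may then assume that $R$ is symmetric. With $y'$ as in (c), we have $u\in R^2[y']$ and $v\in R[y']$, so $Ruv$.

(e) $\mathsf{edge}(0,k,0)$ holds with $k\ge2$. Then $R^k\subseteq R^{-1}$, so $R^{k^2}\subseteq R$. By seriality, the edge from $y$ to $u$ lies on a closed walk of length $k+1$. Hence $v\in R^{k+2}[u]$ and $u\in R^{k+1}[u]$. Since $k^2=(k+2)+(k-2)(k+1)$, we get $Ruv$.

(f) $R$ is symmetric and $R^m\subseteq R$ with $m\ge2$. Then $v\in R^3[u]\subseteq R^{2m-1}[u]\subseteq R[u]$.

Now (1) follows by induction on $k$: if $u'\in R^k[y]$ and $u\in R[u']$, then $R[u]=R^2[u']=R^{k+2}[y]$.

Finally, take an unbalanced member of $\Gamma$ with indices $j,k,m$, and let $J=\max(j,N)$. Put $(a,b)=(k+1,m)$ for $\mathsf{edge}$ and $(a,b)=(k,m)$ for $\mathsf{eq}$, so $a\ne b$. For each $J$-deep $y$, the sets $R^a[y]$ and $R^b[y]$ meet, so $R^{a+1}[y]=R^{b+1}[y]$ by (1). Hence $R^{J+a+1}=R^{J+b+1}$. ∎

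**Lemma 2.5.** *Every local or collapsing $\Gamma$ has a finite subset $\Gamma_0$ of the same type with $\mathrm{Fr}(\Gamma_0)=\mathrm{Fr}(\Gamma)$.*

*Proof.* Increasing $j$ weakens a condition, which settles the local case. In the collapsing case, start with the finite subset given by Lemma 2.4.

If $\Gamma$ is unbalanced, this subset implies $R^I=R^{I+g}$. Over it, every condition is equivalent to one with indices below $I+g$, so it suffices to add finitely many members of $\Gamma$.

If $\Gamma$ is balanced, consider a member $\mathsf{edge}(j,k,k+1)$ or $\mathsf{eq}(j,k,k)$, where necessarily $k\ge1$. For $j$-deep $y$, $y'\in R[y]$, and $u\in R^{k-1}[y']$, it gives $R[u]=R^{k+1}[y]$, and hence $R^k[y']=R^{k+1}[y]$. So increasing $k$ also weakens the condition, and Dickson's lemma applies. ∎

## 3. Axiomatizations

In this section we prove completeness for local and collapsing sets of conditions, and obtain the upper complexity bounds from the proof.

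### 3.1. A Canonical Model

Let $\Gamma$ be any set of path conditions. Order formulas by $\varphi\le\psi$ if $\vdash_\Gamma\varphi\to\psi$, and identify equivalent formulas. The result is a countable partially ordered abelian group $G$, whose positive cone consists of the theorems. By $(\mathrm{con}_n)$, $na\ge0$ implies $a\ge0$. So $G$ is torsion-free and order-embeds in the ordered rational vector space $E=\mathbb Q\otimes G$, where for $n\ge1$ we put $a/n\ge0$ if and only if $a\ge0$.

By necessitation and (K), the operation $\Box$ on $G$ is well defined and monotone, with $\Box0=0$ and $\Box a+\Box b\le\Box(a+b)$. Together with $(\mathrm D_n)$, this gives $\Box(na)=n\Box a$. Hence $\Box(a/n):=(\Box a)/n$ defines a monotone, superadditive, positively homogeneous operation on $E$.

Fix an ultrapower $H$ of the ordered field $\mathbb Q$ by a non-principal ultrafilter on $\mathbb N$. By $\aleph_1$-saturation, if $A,B\subseteq H$ are countable and $A\le B$, then $A\le h\le B$ for some $h\in H$. Let $W_c$ be the set of order-preserving $\mathbb Q$-linear maps $E\to H$, and define
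$$R_cff'\iff f(\Box a)\le f'(a)\text{ for all }a\in E.$$

**Lemma 3.1.**

(a) *If $\nvdash_\Gamma\varphi$, then $f(\varphi)<0$ for some $f\in W_c$.*

(b) *For all $f\in W_c$ and $a\in E$, there is $f'\in R_c[f]$ with $f'(a)=f(\Box a)$.*

(c) *$\langle W_c,R_c\rangle\in\mathrm{Fr}(\Gamma)$.*

*Proof.* (a) Enumerate the positive cone of $E$ as $b_0,b_1,\dots$. For each $k$, the element $\varphi$ is not a non-negative rational combination of $b_0,\dots,b_k$. By Farkas' lemma there is a linear map $f_k\colon E\to\mathbb Q$ that is non-negative on $b_0,\dots,b_k$ and has $f_k(\varphi)=-1$. Let $f(a)$ be the class of $(f_k(a))_{k\in\mathbb N}$ in $H$.

(b) We follow the proof of the Hahn–Banach theorem. The map $q=f\circ\Box$ is superadditive and positively homogeneous. On $\mathbb Qa$ put $f'(\lambda a)=\lambda q(a)$. Then $f'\ge q$ there, because $q(-a)\le-q(a)$.

Suppose that a linear $f'\ge q$ has been defined on a subspace $D$, and let $b\notin D$. For $c,c'\in D$ we have $q(c+b)+q(c'-b)\le q(c+c')\le f'(c)+f'(c')$. So there is $h\in H$ with
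$$q(c+b)-f'(c)\le h\le f'(c')-q(c'-b)\qquad\text{for all }c,c'\in D.$$
Setting $f'(b)=h$ extends $f'$ to $D+\mathbb Qb$ and preserves $f'\ge q$. As $E$ is countable, we obtain a linear $f'\ge q$ on $E$. If $b\ge0$, then $f'(b)\ge f(\Box b)\ge0$. Hence $f'\in W_c$ and $R_cff'$.

(c) The zero map belongs to $W_c$, and seriality follows from (b). If $f'\in R_c^k[f]$, then $f(\Box^ka)\le f'(a)\le f(\Diamond^ka)$ for all $a$. Suppose that $\mathsf{edge}(j,k,m)\in\Gamma$, that $f$ is $j$-deep, and that $u\in R_c^k[f]$ and $v\in R_c^m[f]$. The corresponding axiom gives the middle inequality in
$$u(\Box a)\le f(\Diamond^k\Box a)\le f(\Box^ma)\le v(a),$$
first for $a\in G$ and then, by homogeneity, for $a\in E$. So $R_cuv$. For $\mathsf{eq}(j,k,m)$, the same argument gives $u(a)\le v(a)$ for all $a$, and hence $u=v$. ∎

### 3.2. Completeness and Complexity

Fix a finite set $\Gamma$ that is local or collapsing. Let $\varphi$ have modal depth $d$ and boxed subformulas $\Box\psi_1,\dots,\Box\psi_n$. Adding $\Box p-\Box p$ if necessary, we assume $n\ge1$. We construct a single frame on which to look for a countermodel.

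Let $T_n$ be the tree of words over $\{1,\dots,n\}$, with edges from $\alpha$ to $\alpha i$. If $\Gamma$ is local, let $\sim$ be equality on $T_n$. If $\Gamma$ is collapsing, take the constants of Lemma 2.4, and let $\alpha\sim\beta$ if $\alpha=\beta$ or both of the following hold:

- $\alpha$ and $\beta$ have length greater than $N$, the same first $N$ letters, and the same last letter;
- their lengths are equal, or $\Gamma$ is unbalanced and their lengths are at least $N+I$ and congruent modulo $g$.

Note that $\alpha\sim\beta$ implies $\alpha i\sim\beta i$. Let $\mathfrak F_n$ be the *$\Gamma$-closure* of $T_n/{\sim}$, obtained by repeatedly adding the edges and making the identifications that $\Gamma$ demands. Then $\mathfrak F_n\in\mathrm{Fr}(\Gamma)$. Moreover, any homomorphism from $T_n$ to a member of $\mathrm{Fr}(\Gamma)$ that is constant on $\sim$-classes factors through $\mathfrak F_n$. We write $[\alpha]$ for the image of $\alpha$ in $\mathfrak F_n$, and call the image of the empty word the *root*.

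**Lemma 3.2.** *The part of $\mathfrak F_n$ reachable from the root in at most $d$ steps is finite. This part, with the triples $([\alpha],i,[\alpha i])$ lying in it, can be computed from $\varphi$ in exponential time if $\Gamma$ is local, and in polynomial time if $\Gamma$ is collapsing.*

*Proof.* For $\Gamma=\emptyset$ we have $\mathfrak F_n=T_n$. For any other local $\Gamma$, let $c$ be the least first index of a member. A world on a cycle is $j$-deep for every $j$. So the closure adds loops at all $\alpha$ with $|\alpha|\ge c$ if $\Gamma$ contains some $\mathsf{edge}(j,0,0)$, adds edges from $\alpha i$ to $\alpha$ for all such $\alpha$ if $\Gamma$ contains some $\mathsf{edge}(j,1,0)$, and does nothing else. The required part consists of the words of length at most $d$.

If $\Gamma$ is collapsing and unbalanced, then $T_n/{\sim}$ has $O(n^{N+1})$ points. Each closure step adds an edge or merges two points, so the closure takes polynomial time.

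If $\Gamma$ is collapsing and balanced, there are $O(n^{N+1})$ classes of each length. The closure merges only points of equal length, and every edge increases length by one. A step that merges points of length $i$, or adds an edge into such a point, depends only on points of length at most $i$. So it suffices to perform the closure on the points of length at most $d$. ∎

Introduce an unknown $x(\chi,u)$ for each subformula $\chi$ of $\varphi$ and point $u$ of $\mathfrak F_n$ such that the modal depth of $\chi$ plus the distance from the root to $u$ is at most $d$. Let $S(\varphi)$ consist of $x(\varphi,\mathrm{root})<0$ and all constraints
$$\begin{aligned}x(\chi\to\chi',u)&=x(\chi',u)-x(\chi,u),\\ x(\Box\psi_i,u)&\le x(\psi_i,v)\qquad\text{for }Ruv,\\ x(\Box\psi_i,[\alpha])&=x(\psi_i,[\alpha i])\end{aligned}$$
for which the unknown on the left exists. The unknowns on the right then exist too, and $S(\varphi)$ is finite.

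**Proposition 3.3.** *For finite local or collapsing $\Gamma$, the following are equivalent:*

1. *$\vdash_\Gamma\varphi$.*
2. *$\varphi\in\mathrm L(\Gamma)$.*
3. *$S(\varphi)$ has no rational solution.*

*Moreover, $\mathrm L(\Gamma)$ is in EXPTIME if $\Gamma$ is local, and in P if $\Gamma$ is collapsing.*

*Proof.* The implication from 1 to 2 is soundness.

Given a rational solution $x$, define a model on $\mathfrak F_n$ by $V(p,u)=x(p,u)$ where this unknown exists, and $V(p,u)=0$ elsewhere. Induction on $\chi$ gives $V(\chi,u)=x(\chi,u)$ for all unknowns, so $\varphi$ fails at the root. Hence 2 implies 3.

Suppose finally that $\nvdash_\Gamma\varphi$. By Lemma 3.1(b), each set $X$ of the form $R_c[f]$ has a member at which the value of $\psi_i$ is least, and this value is $f(\Box\psi_i)$. Choose such a member $\omega_i(X)$, depending only on $X$ and $i$. Define a homomorphism $h\colon T_n\to W_c$ by sending the empty word to a functional that is negative on $\varphi$, and setting
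$$h(\alpha i)=\omega_i(R_c[h(\alpha)]).$$

If $\Gamma$ is collapsing and $\alpha$ has length greater than $N$, prefix $\beta$ of length $N$, and last letter $i$, then Lemma 3.1(c) and (1) give
$$h(\alpha)=\omega_i\big(R_c^{|\alpha|-N}[h(\beta)]\big).$$
So $h$ is constant on $\sim$-classes in every case, and factors through $\mathfrak F_n$. Now $x(\chi,[\alpha]):=h(\alpha)(\chi)$ solves $S(\varphi)$ in $H$. Since $S(\varphi)$ is finite, Łoś's theorem gives a solution in $\mathbb Q$. Hence 3 implies 1.

The complexity bounds follow from Lemma 3.2, since linear programming is in P [7]. ∎

## 4. Lower Bounds and the Classification

In this section we show that completeness cannot be extended to quasi-transitive conditions, and that the EXPTIME bound for local conditions is optimal. Both reductions use an auxiliary language that can refer to individual successors.

### 4.1. Selectors

An *extended formula* may also contain unary operators $\bigcirc_b$, with $b$ from a finite index set. Each is interpreted by a *selector*, that is, a map $\sigma_b\colon W\to W$ with $\sigma_b(w)\in R[w]$ for all $w$:
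$$V(\bigcirc_b\chi,w)=V(\chi,\sigma_b(w)).$$
An extended formula is valid on a frame if it never fails, whatever the valuation and selectors. A selector is *ranked* if it chooses the first element of each $R[w]$ in some fixed linear order of $W$.

**Lemma 4.1.** *From an extended formula $\theta$ one can compute in polynomial time a formula $\theta^+\in\mathrm{Fm}$ such that:*

(a) *if $\theta$ is valid on a frame, then so is $\theta^+$;*

(b) *if $\theta$ fails on a finite frame with ranked selectors, then $\theta^+$ is not valid on that frame.*

*Proof.* Take fresh variables $s_b$. Define $p^\pm=p$, $(\chi\to\chi')^\pm=\chi^\mp\to\chi'^\pm$, $(\Box\chi)^\pm=\Box\chi^\pm$, and
$$(\bigcirc_b\chi)^-=\Box(s_b+\chi^-)-\Box s_b,\qquad (\bigcirc_b\chi)^+=\Box s_b-\Box(s_b-\chi^+).$$
The length of $\theta^+$ is linear in that of $\theta$.

(a) Suppose that $\theta^+$ fails in a model, which we may take as in Lemma 2.1. Let $\sigma_b(w)$ minimize $s_b$ on $R[w]$. By induction, $\chi^-\le\chi\le\chi^+$ pointwise for all $\chi$. So $\theta$ fails too.

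(b) Let $K$ exceed twice the absolute value of every subformula of $\theta$ at every world. Give $s_b$ the value $Ki$ at the $i$-th world of the order defining $\sigma_b$. For each subformula $\chi$, the functions $s_b$ and $s_b\pm\chi$ are all minimized on $R[w]$ at $\sigma_b(w)$. By induction, $\chi^-=\chi=\chi^+$ pointwise. ∎

### 4.2. Quasi-Transitive Conditions

**Proposition 4.2.** *Let $\mathcal C$ be any class of frames that contains all finite reflexive linear orders and satisfies $\mathsf{edge}(j,0,m)$ for some $j\ge0$ and $m\ge2$. Then $\mathrm{Log}(\mathcal C)$ is $\Pi^0_1$-hard.*

*Proof.* We reduce from the complement of Post's correspondence problem [13]. Consider an instance with $r\ge1$ pairs of words over the digits $1,2$.

We use the standard matrix encoding. For a word $\alpha$ over $\{1,\dots,r\}$, let $X_\alpha,Y_\alpha$ be the values in base $3$ of the two concatenations indexed by $\alpha$. Let $\delta_\alpha$ be $1$ if $\alpha$ is empty and $0$ otherwise. Appending a letter changes $X_\alpha$ and $Y_\alpha$ by integer affine maps. Hence we can compute integer $7\times7$ matrices $A_1,\dots,A_r$ such that, with $A_{b_1\cdots b_k}=A_{b_1}\cdots A_{b_k}$ and $\mathbf u=(1,0,0,0,0,0,1)$,
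$$\mathbf uA_\alpha=(1,X_\alpha,Y_\alpha,X_\alpha^2,X_\alpha Y_\alpha,Y_\alpha^2,\delta_\alpha).$$
For $\mathbf v=(1,0,0,-1,2,-1,-1)^{\mathsf T}$, we get $\mathbf uA_\alpha\mathbf v=1-(X_\alpha-Y_\alpha)^2-\delta_\alpha$. This is positive exactly when $\alpha$ is a solution.

Using the maximum absolute row sum norm, put $L=2\sum_b\|A_b\|\ge2$ and $\lambda_\alpha=L^{-|\alpha|-1}$. Then $\sum_\alpha\lambda_\alpha\|A_\alpha\|\le1$. The row vector
$$\mathbf c=\sum_\alpha\lambda_\alpha\mathbf uA_\alpha=\mathbf u\Big(L\,\mathrm{Id}-\sum_bA_b\Big)^{-1}$$
is rational. Choose an integer $D\ge1$ such that $D\mathbf c$ is integral.

Let $g=m-1$. We use selectors indexed by $1,\dots,r,\mathrm{od},\mathrm{ev}$, a variable $q$, and a column $\mathbf x$ of seven variables. Applying operators coordinatewise, define
$$\mathsf N_b=\bigcirc_{\mathrm{od}}\bigcirc_{\mathrm{ev}}\bigcirc_{\mathrm{od}}\bigcirc_{\mathrm{ev}}\bigcirc_b^{\,5g-4},\qquad t=\bigcirc_{\mathrm{od}}q-\Box q,\qquad \mathbf e=L\mathbf x-\sum_bA_b\mathsf N_b\mathbf x-t\mathbf v,$$
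$$\theta=\Box^j\Big(2D\sum_{i=1}^7(\Diamond e_i-\Box e_i)-\Diamond(D\mathbf u\mathbf x-D\mathbf c\mathbf e)\Big).$$
In a model with selectors, we write $\chi(w)$ for $V(\chi,w)$. The operator $\mathsf N_b$ evaluates its argument at a world $\tau_b(w)\in R^{5g}[w]$. Define $w_\alpha$ by starting from $w$ and setting $w_{\alpha b}=\tau_b(w_\alpha)$. Note that $t\ge0$ everywhere.

*Suppose that the instance has no solution.* Consider a model with selectors on a frame of $\mathcal C$. Since $\mathbf x$ is bounded, iterating the definition of $\mathbf e$ gives
$$\mathbf x(y)=\sum_\alpha\lambda_\alpha A_\alpha\big(\mathbf e(y_\alpha)+t(y_\alpha)\mathbf v\big).$$
Let $z$ be $j$-deep and $y\in R[z]$. We have $R^{1+kg}[z]\subseteq R[z]$ for all $k$, so every $y_\alpha$ lies in $R[z]$. Using $\mathbf uA_\alpha\mathbf v\le0$, we obtain
$$\mathbf u\mathbf x(y)-\mathbf c\mathbf e(y)\le\sum_\alpha\lambda_\alpha\mathbf uA_\alpha\big(\mathbf e(y_\alpha)-\mathbf e(y)\big)\le2\sum_{i=1}^7(\Diamond e_i-\Box e_i)(z).$$
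So $\theta$ is valid on the frame, and $\theta^+\in\mathrm{Log}(\mathcal C)$ by Lemma 4.1(a).

*Suppose that $\beta=b_1\cdots b_l$ is a solution.* Take the frame $\langle\{0,\dots,4l+2\},\le\rangle$. A set $Z$ containing $4l+2$ determines a selector, sending $w$ to the least element of $Z$ that is at least $w$. This selector is ranked: list $Z$ first, in increasing order. Use the even numbers for $\sigma_{\mathrm{ev}}$, the odd numbers together with $4l+2$ for $\sigma_{\mathrm{od}}$, and for $\sigma_b$ the set
$$\{4i+2:0\le i\le l\}\cup\{4i:1\le i\le l,\ b_i=b\}.$$
Then $\tau_b(4i)=4i+4$ if $i<l$ and $b=b_{i+1}$. In all other cases, $\tau_b$ sends an even number to a number congruent to $2$ modulo $4$. Hence $0_\alpha$ is always even, and equals $4l$ exactly when $\alpha=\beta$.

Let $q$ be $1$ at $4l+1$ and $0$ elsewhere. Among the even numbers, $t$ is then $1$ at $4l$ and $0$ elsewhere. Define
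$$\mathbf x(w)=\sum_\alpha\lambda_\alpha t(w_\alpha)A_\alpha\mathbf v.$$
Then $\mathbf e$ vanishes everywhere, and $\mathbf u\mathbf x(0)=\lambda_\beta\mathbf uA_\beta\mathbf v>0$. By reflexivity, $\theta$ fails at $0$. So $\theta^+\notin\mathrm{Log}(\mathcal C)$ by Lemma 4.1(b). ∎

**Proposition 4.3.** *If $\Gamma$ is quasi-transitive, then $\mathrm L(\Gamma)$ is $\Pi^0_1$-complete.*

*Proof.* Every preorder satisfies $\Gamma$, so Proposition 4.2 gives hardness.

For the upper bound, let $D_i$ be the set of $m\ge0$ such that $R^m[y]\subseteq R[y]$ for all $i$-deep worlds $y$ of all frames in $\mathrm{Fr}(\Gamma)$. The sets $D_i$ increase with $i$, and each $\{m-1:m\in D_i,\ m\ge1\}$ is a submonoid of $\mathbb N$. As submonoids of $\mathbb N$ are finitely generated, each $D_i$ is eventually periodic and the sequence $(D_i)$ is eventually constant.

Let $\mathfrak F_n$ now be the $\Gamma$-closure of $T_n$ itself. Its relation is contained in the prefix order. It has an edge from $\alpha$ to $\alpha\beta$ exactly when $|\beta|\in D_{|\alpha|}$, since a homomorphism from a finite branch of $T_n$ to any frame extends to $T_n$ by seriality. So this relation is definable in the monadic second-order logic of the $n$-ary tree, effectively in $n$.

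Let $\varphi$ have boxed subformulas $\Box\psi_1,\dots,\Box\psi_n$, with $n\ge1$. Suppose that $\varphi$ fails at a world $w$ of a model on a frame in $\mathrm{Fr}(\Gamma)$, chosen as in Lemma 2.1. Let $h$ send the empty word to $w$, and $\alpha i$ to a successor of $h(\alpha)$ minimizing $\psi_i$. Then $h$ is a homomorphism on $\mathfrak F_n$, and pulling back the valuation preserves the values of all subformulas of $\varphi$.

Hence $\varphi\notin\mathrm L(\Gamma)$ if and only if, for some $k$, it fails at the root of $\mathfrak F_n$ under a valuation into $\{-k,\dots,k\}$. For each $k$ this is a monadic second-order statement about the tree, and so is decidable by Rabin's theorem [14]. ∎

### 4.3. Local Conditions

We first show that extended formulas can describe linear programs distributed over a binary tree. A *tree program* of depth $d$ consists of

- disjoint tuples of variables $X_0,\dots,X_d$;
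- finite sets $E_0,\dots,E_d$ of linear forms, where the forms in $E_i$ use $X_i$ and, if $i<d$, two copies $X_{i+1}^0,X_{i+1}^1$ of $X_{i+1}$;
- a linear form $o$ in $X_0$, called the *objective*.

All coefficients are integers written in unary. A *labelling* assigns real values for $X_i$ to each binary word of length $i\le d$. A form in $E_i$ is evaluated at a word $\alpha$ of length $i$ using the labels of $\alpha$, $\alpha0$, and $\alpha1$, and $o$ is evaluated at the empty word. The *defect* of the labelling is the least $\varepsilon\ge0$ such that all these values of forms in $E_0,\dots,E_d$ are at least $-\varepsilon$.

**Lemma 4.4.** *From a tree program one can compute in polynomial time an extended formula $\theta$ such that:*

(a) *if every labelling has objective at least minus its defect, then $\theta$ is valid on every frame;*

(b) *if some labelling has defect $0$ and negative objective, then $\theta$ fails on a finite reflexive symmetric frame with ranked selectors.*

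*Proof.* Read each form as an extended formula, with $\bigcirc_bX_{i+1}$ in place of $X_{i+1}^b$. With sums over all $i\le d$ and $e\in E_i$, let
$$\theta=\Box o+\Box\Big(\sum\Diamond^ie-o\Big)-\sum\Box^{i+1}e.$$

(a) Let $y,y'\in R[w]$. Define $y_\alpha$ by starting from $y$ and setting $y_{\alpha b}=\sigma_b(y_\alpha)$, and define $y'_\alpha$ likewise. Label each $\alpha$ of length $i$ with $X_i(y_\alpha)-X_i(y'_\alpha)$. For $e\in E_i$, put
$$\varepsilon_{i,e}=(\Diamond^ie)(y')-(\Box^{i+1}e)(w).$$
This is non-negative, since $\emptyset\ne R^i[y']\subseteq R^{i+1}[w]$. The value of $e$ at $\alpha$ is $e(y_\alpha)-e(y'_\alpha)\ge-\varepsilon_{i,e}$. So the defect is at most $\sum\varepsilon_{i,e}$, and the hypothesis gives $o(y)-o(y')+\sum\varepsilon_{i,e}\ge0$. Taking infima over $y$ and $y'$ yields $\theta(w)\ge0$.

(b) Add a parent $w$ above the root of the binary tree of depth $d$, and take the reflexive symmetric closure. To define $\sigma_b$, rank longer words first, among words of equal length put those ending in $b$ first, and put $w$ last. Then $\sigma_b(\alpha)=\alpha b$ for $|\alpha|<d$.

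Let $X_i$ take the given labels at words of length $i$, and the value $0$ elsewhere. Each $e\in E_i$ is non-negative at words of length $i$, and vanishes at $w$ and at shorter words. So $\Diamond^ie$, $\Box^{i+1}e$, and $o$ all vanish at $w$. Since $Rww$, we get $\theta(w)\le(\Box o)(w)<0$. ∎

We reduce from the following problem. Its hardness comes from the stack encoding of Siegelmann and Sontag [16], which we recall. Write $x_+$ for the coordinatewise maximum of $x$ and $0$, and $\mathrm{last}(x)$ for the last coordinate of $x$.

**Lemma 4.5.** *Given an integer $n\times n$ matrix $A$ and a number $d\ge1$, both in unary, and $a\in\{0,1\}^n$, it is EXPTIME-hard to decide whether applying $x\mapsto(Ax)_+$ to $a$ exactly $2^d$ times gives a vector with positive last coordinate.*

*Proof.* Fix a language in EXPTIME. For an input word, we construct in polynomial time a deterministic two-stack machine that starts with empty stacks, has the word built into its control, and decides it in exponential time. Halting configurations repeat forever.

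Use stack symbols $1,3$, and encode a stack $c_1c_2\cdots$, top first, by $s=\sum_i c_i4^{-i}$. Encode the state by one bit for each state. A machine step is computed by four layers of gates, each gate taking the positive part of an affine function of the preceding layer. Values needed later are copied along.

The first layer computes $(4s-i)_+$ for $0\le i\le3$ and each stack. The bit $(4s)_+-(4s-1)_+$ says that the stack is non-empty, and $(4s-2)_+-(4s-3)_+$ says that its top is $3$. So the three possible readings of a stack have affine indicator bits.

For each combination of a state and two readings, with indicator bits $\beta_1,\beta_2,\beta_3$, the second layer computes $\beta=(\beta_1+\beta_2+\beta_3-2)_+$. The third computes $(s'+4\beta-4)_+=\beta s'$ for each stack, where $s'$ is the prescribed new code: one of $s$, $(s+1)/4$, $(s+3)/4$, $4s-1$, $4s-3$. The fourth obtains the new codes and state bits as sums.

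Take one coordinate for each gate and one for the constant $1$, and let the first layer read the fourth. Put the initial configuration in the fourth layer, with the accepting bit last. After $4t$ simultaneous updates, this layer holds the configuration at time $t$. Choose $d\ge2$, of polynomial size, with $2^d$ at least four times the running time. All coefficients are bounded multiples of $1/4$, and multiplying the matrix by $4$ changes no signs. ∎

We next express this iteration by linear constraints. An EXPTIME lower bound for exponentially long chains of linear constraints appears in [19]. We need a version with an error estimate, which we obtain from linear programming duality.

Fix $A,a,d$ as in Lemma 4.5. Put $M=2^d$, $L=4(1+\sum_{k,l}|A_{kl}|)$, and $B=A/L$. Let $a_0=a$ and $a_i=(Ba_{i-1})_+$. The instance is positive exactly when $\mathrm{last}(a_M)>0$. Note that $\|a_i\|_1\le n$ and $\|Ba_i\|_1\le n$.

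Consider tuples $z_i=(t_i,s_i,x_i,y_i)\in\mathbb R\times\mathbb R\times\mathbb R^n\times\mathbb R^n$ for $0\le i\le M$, and write $\mathbf1$ for the all-ones vector. The *step constraints*, for $1\le i\le M$, are
$$t_i=t_{i-1},\quad s_i=s_{i-1}+\mathbf1\cdot x_i,\quad x_i\ge0,\quad x_i\ge Bx_{i-1},\quad 0\le y_{i-1}\le t_i\mathbf1+B^{\mathsf T}y_i.$$
The *boundary constraints* are $x_0=t_0a$, $s_0=0$, and $y_M=0$. Define
$$\ell(z_0,z_M)=s_M-\tfrac12\mathrm{last}(x_M)-y_0\cdot Ba.$$
Below, all constants implicit in $O(\cdot)$ are absolute.

**Lemma 4.6.** *If $\mathrm{last}(a_M)>0$, the constraints have a solution with $\ell<0$. If $\mathrm{last}(a_M)=0$, then $\ell\ge-O(nM^2\eta)$ whenever every scalar constraint is violated by at most $\eta$.*

*Proof.* For any vectors $c_i,x_i,y_i$, telescoping gives
$$\sum_{i=1}^Mc_i\cdot x_i-y_0\cdot Bx_0+y_M\cdot Bx_M=\sum_{i=1}^M\Big(y_{i-1}\cdot(x_i-Bx_{i-1})+(c_i+B^{\mathsf T}y_i-y_{i-1})\cdot x_i\Big).\tag{2}$$

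Suppose that $c=(c_1,\dots,c_M)$ has all entries in $[\frac12,1]$. Put $y^c_M=0$. Let $y^c_{i-1}$ agree with $c_i+B^{\mathsf T}y^c_i$ on the coordinates where $a_i$ is positive, and vanish elsewhere. By downward induction,
$$0\le y^c_{i-1}\le c_i+B^{\mathsf T}y^c_i\le2\cdot\mathbf1.$$
For $x_i=a_i$ and $y_i=y_i^c$, every term on the right of (2) vanishes. Hence
$$y^c_0\cdot Ba=\sum_{i=1}^Mc_i\cdot a_i.\tag{3}$$

If $\mathrm{last}(a_M)>0$, take $c_i=\mathbf1$, $t_i=1$, $x_i=a_i$, and $y_i=y_i^c$ for all $i$, and let the $s_i$ be the required partial sums. The constraints hold, and (3) gives $\ell=-\frac12\mathrm{last}(a_M)<0$.

Now suppose that $\mathrm{last}(a_M)=0$, and consider a sequence with violations at most $\eta$. Put $Q=\sum_{i=1}^M\mathbf1\cdot a_i$. Let all entries of $c$ be $1$, except that $\mathrm{last}(c_M)=\frac12$. Then $y_0^c\cdot Ba=Q$ by (3).

Apply (2) to $c_i,x_i,y_i^c$. Its right side is at least $-O(nM\eta)$. The constraints on $x_0$ and the $s_i$ therefore give
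$$s_M-\tfrac12\mathrm{last}(x_M)\ge t_0Q-O(nM\eta).$$
Apply (2) next to $t_i\mathbf1,a_i,y_i$. Since $a_i\ge0$ and $a_i\ge Ba_{i-1}$, its right side is again at least $-O(nM\eta)$. Using $|t_i-t_0|\le M\eta$ and $\|y_M\|_\infty\le\eta$, we get
$$y_0\cdot Ba\le t_0Q+O(nM^2\eta).$$
Subtracting proves the claim. ∎

**Proposition 4.7.** *Let $\mathcal C$ be any class of frames containing all finite reflexive symmetric frames. Then $\mathrm{Log}(\mathcal C)$ is EXPTIME-hard.*

*Proof.* We fold the sequence $z_0,\dots,z_M$ into a tree program of depth $d$ by repeated halving, as in Savitch's theorem [15]. Each node $\alpha$ carries a pair $(z_\alpha,z'_\alpha)$, intended as the endpoints of an interval of the sequence. At inner nodes we require
$$z_{\alpha0}=z_\alpha,\qquad z'_{\alpha0}=z_{\alpha1},\qquad z'_{\alpha1}=z'_\alpha.$$
We impose the step constraints on the pair at each leaf, and the boundary constraints on the pair $(z,z')$ at the root. The root has further variables $o_0,\dots,o_p$, with $p$ chosen below, and constraints
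$$o_p\ge\ell(z,z'),\qquad 2o_i\ge o_{i+1}\quad(0\le i<p).$$
The objective is $o_0$. We write equations as pairs of inequalities and multiply every constraint by $2L$, obtaining integer coefficients of polynomial magnitude.

If $\mathrm{last}(a_M)>0$, the solution from Lemma 4.6, with $o_i=2^{i-p}\ell$, gives a labelling with defect $0$ and negative objective.

Suppose that $\mathrm{last}(a_M)=0$. A labelling with defect $\varepsilon$ violates each unscaled constraint by at most $\eta=\varepsilon/2$. Form a sequence $z_0,\dots,z_M$ from the first tuple of the leftmost leaf and the second tuples of all leaves, in order. Following the equations in the tree shows that, in each coordinate, the first tuple of the $i$-th leaf is within $2d\eta$ of $z_{i-1}$, and $(z,z')$ is within $d\eta$ of $(z_0,z_M)$.

In each unscaled step or boundary constraint, and in $\ell$, the absolute values of the coefficients sum to $O(n)$. So the sequence has violations $O(nd\eta)$, and Lemma 4.6 gives $\ell(z,z')\ge-Cn^2dM^2\eta$ for an absolute constant $C$. Let $p$ be least with $2^p\ge Cn^2dM^2$; then $p=O(d+\log n)$. Since $2(o_i+\eta)\ge o_{i+1}+\eta$, we obtain
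$$o_0+\eta\ge2^{-p}(o_p+\eta)\ge2^{-p}\ell(z,z')\ge-\eta.$$
Hence $o_0\ge-\varepsilon$.

Lemmas 4.4 and 4.1 now produce, in polynomial time, a formula that belongs to $\mathrm{Log}(\mathcal C)$ exactly when $\mathrm{last}(a_M)=0$. The result follows from Lemma 4.5, as EXPTIME is closed under complement. ∎

### 4.4. The Main Theorem

Let $\mathrm{GK(A_m)}+\Gamma$ be the sequent calculus of [2], including its cut rule, extended with an initial sequent $\Rightarrow\chi$ for each instance $\chi$ of an axiom for $\Gamma$.

**Theorem 4.8.** *The modal-multiplicative logic of every Horn class of serial frames has the form $\mathrm L(\Gamma)$ for a set $\Gamma$ of path conditions. For any such set $\Gamma$, the following hold.*

(a) *If $\Gamma$ is local or collapsing, then the following are equivalent for every $\varphi\in\mathrm{Fm}$:*

1. *$\varphi\in\mathrm L(\Gamma)$.*
2. *$\vdash_\Gamma\varphi$.*
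3. *The sequent $\Rightarrow\varphi$ is derivable in $\mathrm{GK(A_m)}+\Gamma$.*

*In 2 and 3, a fixed finite subset of $\Gamma$ suffices. Moreover, $\mathrm L(\Gamma)$ is EXPTIME-complete if $\Gamma$ is local, and in P if $\Gamma$ is collapsing.*

(b) *If $\Gamma$ is quasi-transitive, then $\mathrm L(\Gamma)$ is $\Pi^0_1$-complete. In particular, no recursively enumerable system of axioms and finitary rules is sound and complete for it.*

*Proof.* The first assertion is Lemma 2.2. For (a), take $\Gamma_0$ from Lemma 2.5. By Proposition 3.3, every member of $\mathrm L(\Gamma)=\mathrm L(\Gamma_0)$ is derivable using $\Gamma_0$, and the upper complexity bounds hold. With soundness, this gives the equivalence of 1 and 2.

The translations between $\mathrm{K(A_m)}$ and $\mathrm{GK(A_m)}$ in [2, Proposition 4.3] proceed rule by rule. They therefore extend to added axioms and the corresponding initial sequents, giving the equivalence of 2 and 3. Every reflexive symmetric frame satisfies every local $\Gamma$, so Proposition 4.7 gives EXPTIME-hardness.

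Part (b) is Proposition 4.3, since a $\Pi^0_1$-hard set is not recursively enumerable. ∎

Taking $\Gamma=\emptyset$ recovers [2, Theorem 4.12] and shows that the upper bound in [2, Theorem 4.13] is optimal.

**Corollary 4.9.** *Validity in the modal-multiplicative fragment of $\mathrm{K(A)}$ is EXPTIME-complete.*

## 5. Concluding Remarks

For Horn classes of serial frames, Theorem 4.8 leaves no intermediate case. If the modal-multiplicative logic is recursively axiomatizable at all, then finitely many path axioms suffice over $\mathrm{K(A_m)}$, and the logic is decidable.

The proof also locates the obstruction for transitive frames. Lemma 3.1 holds for every $\Gamma$, so an underivable formula always has a countermodel over the field $H$ in which all infima are attained. What fails for quasi-transitive conditions is the passage from $H$ to bounded real valuations.

Several questions remain. We have not proved cut-elimination for the extended sequent calculi, and it would be useful to have analytic calculi for all local and collapsing conditions. Our lower bounds apply beyond Horn classes, for example to reflexive linear orders, but our completeness proof relies on closing a tree under Horn conditions. Conditions with existential or disjunctive conclusions, such as density or bounded branching, require further arguments.
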